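# A Short Proof of Hierarchical Accuracy for a Differentially Private TopDown Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** `InfTDA`, due to Boninsegna and Silvestri, privately releases a tree of consistent non-negative integer counts. Their main theorem bounds its maximum error at level $\ell$ of a tree of depth $T$ by $\tilde O(\sqrt{\ell^3T})$. We give a short proof based on one deterministic invariant: no error exceeds four times the largest noise value. The proof needs no optimality analysis of the solver, no auxiliary feasible solution, and no summation over levels. It also gives the stronger bound $\tilde O(\sqrt{\ell T})$ for the unchanged algorithm.

## 1 Introduction

Counts of trips between origins and destinations (O/D) are often published at several geographic scales. A private release should still look like a dataset, with non-negative integer counts that add up correctly from each scale to the next. A TopDown algorithm achieves this by fixing the coarsest counts first. It then perturbs each group of finer counts and adjusts them to match the total already released.

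*The Utility Theorem.* Boninsegna and Silvestri [4] introduced such an algorithm, `InfTDA`, whose adjustment routine `IntOpt` minimizes the Chebyshev distance to the noisy counts. Consider a tree of depth $T$ and branching factor $b$, and a privacy budget $\rho$. Their main theorem [4, Section 4.1] states that, for each level $\ell$, with probability at least $1-\beta$ the maximum absolute error at that level is

$$
O\left(\sqrt{\frac{\ell^3T}{\rho}\log\frac{b\ell}{\beta}}\right). \tag{1}
$$

*The Inherited Error.* The children of a node must match a total that is already wrong. If they could share its error evenly, each would receive at most half of it. Non-negativity can prevent this, since a child at zero cannot be lowered. However, a solver that has to lower some child very far has by then brought every child down to its true count or below. The children's errors then have one sign, so none exceeds the error of the parent.

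### 1.1 Our Results

This observation gives:

1. A direct proof of (1), with a factor $\ell$ saved (Theorem 2). Its only external ingredient is the tail bound for the discrete Gaussian.
2. The same bound when `IntOpt` is replaced by any integer minimizer of the Chebyshev or Euclidean distance (Lemmas 2 and 3). The first result does not depend on these extensions.

**Theorem 1 (Informal version).** *For an O/D dataset with $g$ geographic levels and a constant privacy budget, with constant probability `InfTDA` reports all flows between areas of level $\ell$ with error $\tilde O(\sqrt{\ell g})$.*

This is Theorem 2 applied to level $2\ell$ of the tree of depth $2g$ that encodes the dataset in [4, Section 3]. Boninsegna [3, Section 4] asked whether this rate is attainable with non-negative integer counts.

### 1.2 Previous Work

*Proofs of the Utility Theorem.* `InfTDA` is modeled on the US Census TopDown algorithm [1]. Its analysis in [4] has three parts:

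- A lower bound on the Chebyshev optimum is used to prove that `IntOpt` is optimal.
- An offset vector is constructed to make the true counts feasible, and the output is compared with the resulting point.
- This comparison gives a recurrence in which each level adds twice its noise to the error, and the recurrence is summed along paths.

Boninsegna [3] uses the same argument, with explicit constants and level-dependent branching. We know of no other proof. We keep the induction from parent to children, and replace these three parts with a check on the loop counter of `IntOpt`.

*Constrained Optimization.* If the true data are feasible, a Chebyshev fit at most doubles the error, as in Barak et al. [2]. This does not apply to a TopDown step, whose prescribed total may be wrong. Sharing a discrepancy evenly among children appears in Hay et al. [6]. Lebeda, Pagh and Sejer [9] use the resulting contraction of the inherited error to keep the variance constant across levels, without imposing non-negativity. The same contraction underlies the first case of our proof.

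*Coordinatewise Comparison.* He, Vershynin and Zhu [7] require adjusted counts to be coordinatewise comparable with the noisy counts, in a top-down procedure analyzed in Wasserstein distance. Our second case uses comparability with the true counts.

### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3.1 states the algorithm and contains the whole proof of the utility theorem. Section 3.2 treats other optimizers, and Section 4 concludes. Appendix A covers the accelerated implementation of `IntOpt`.

## 2 Preliminaries

For a vector $\mathbf x$, let $\Sigma\mathbf x$ be the sum of its entries and let $\mathbf x_+$ have entries $\max(x_i,0)$. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise.

### 2.1 Discrete Gaussian Noise

The distribution $\mathcal N_{\mathbb Z}(0,\sigma^2)$ gives each integer $k$ a mass proportional to $e^{-k^2/(2\sigma^2)}$.

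**Lemma 1 (Tail Bound [5]).** *If $Z\sim\mathcal N_{\mathbb Z}(0,\sigma^2)$ and $s\ge0$, then $\Pr[|Z|\ge s]\le2e^{-s^2/(2\sigma^2)}$.*

### 2.2 Non-Negative Hierarchical Tree

Consider a rooted tree with levels $V_0,\dots,V_T$, where $V_0$ contains only the root. It is a *non-negative hierarchical tree* if each node $u$ has a count $q(u)\in\mathbb N_0$, and the count of each internal node is the sum of the counts of its children.

We assume that every node has at most $b$ children, where $b\ge2$. (A tree with branching factor one is released without error.) The number $N_\ell$ of nodes in $V_1\cup\dots\cup V_\ell$ is then at most $2b^\ell$. For released counts $\bar q$, we write $\operatorname{err}(u)=\bar q(u)-q(u)$.

## 3 The TopDown Algorithm

### 3.1 `InfTDA` and Its Utility

We recall the two procedures of [4].

> **Algorithm 1: `InfTDA`**, with budget $\rho>0$
>
> 1. Draw independent $Z_v\sim\mathcal N_{\mathbb Z}(0,T/\rho)$ for all non-root nodes $v$.
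> 2. Set $\bar q(\text{root})=q(\text{root})$.
> 3. For each internal node $u$, from the root down, let $\mathbf x$ list the values $q(v)+Z_v$ of its children. Release `IntOpt`$(\mathbf x,\bar q(u))$ as their counts.

The pseudocode in [4] skips the subtree below a released zero. This does not change the output distribution, because all counts in that subtree are forced to be zero.

> **Algorithm 2: `IntOpt`**$(\mathbf x,c)$, for $\mathbf x\in\mathbb Z^d$ and $c\in\mathbb N_0$
>
> 1. Set $a\gets\lceil(c-\Sigma\mathbf x)/d\rceil$, $\ \mathbf y\gets(\mathbf x+a)_+$ and $t\gets\|\mathbf y-\mathbf x\|_\infty$.
> 2. *Sweep:* for each $i$ in turn, set $y_i\gets\max\big(y_i-(\Sigma\mathbf y-c),\ x_i-t,\ 0\big)$.
> 3. If $\Sigma\mathbf y=c$, return $\mathbf y$. Otherwise increase $t$ by one and go to step 2.

This is Algorithm 2 of [4], written for the output $\mathbf y$ instead of the displacement $\mathbf y-\mathbf x$. There the sweep follows increasing $x_i$, but any order works for us.

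Initially $\Sigma\mathbf y\ge c$. A sweep lowers each $y_i$ to $(x_i-t)_+$, stopping short only when the sum reaches $c$. Hence:

**Observation 1.** *No entry of $\mathbf y$ ever increases, and $\|\mathbf y-\mathbf x\|_\infty\le t$ throughout. A sweep that does not lead to a return leaves $\mathbf y=(\mathbf x-t)_+$.*

In particular the procedure terminates, since $(\mathbf x-t)_+=\mathbf 0$ for large $t$.

**Theorem 2 (Utility of `InfTDA`).** *For every non-negative hierarchical tree, $\rho>0$, $\beta\in(0,1)$ and $\ell\in\{1,\dots,T\}$, with probability at least $1-\beta$,*

$$
\max_{u\in V_\ell}|\operatorname{err}(u)|
\;\le\;4\sqrt{\frac{2T}{\rho}\ln\frac{2N_\ell}{\beta}}
\;\le\;10\sqrt{\frac{\ell T}{\rho}\ln\frac b\beta}.
$$

*In particular, (1) holds.*

*Proof.* Let the integer $M$ be the largest $|Z_v|$ over levels $1,\dots,\ell$. By Lemma 1 and a union bound, $M\le\sqrt{(2T/\rho)\ln(2N_\ell/\beta)}$ with probability at least $1-\beta$. Also $2N_\ell/\beta\le4b^\ell/\beta\le(b/\beta)^{3\ell}$. It therefore suffices to prove that

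$$
|\operatorname{err}(u)|\le4M\qquad\text{for every node }u\text{ of level at most }\ell .
$$

This holds at the root. Suppose it holds at an internal node $u$ of level less than $\ell$. An only child inherits the error of $u$, so assume that $u$ has $d\ge2$ children. Let $\mathbf q,\mathbf x,\mathbf y$ be their true, noisy and released counts, and let $c=\bar q(u)$. Then

$$
\mathbf q\ge\mathbf 0,\qquad\|\mathbf x-\mathbf q\|_\infty\le M,\qquad|c-\Sigma\mathbf q|\le4M. \tag{2}
$$

Since $|c-\Sigma\mathbf x|/d\le(4M+dM)/d\le3M$, we have $|a|\le3M$. The initial displacement of entry $i$ is $\max(a,-x_i)$, and $-x_i\le M$. So the counter $t$ starts at a value of at most $3M$. Now apply Observation 1.

- If `IntOpt` returns with $t\le3M$, then $\|\mathbf y-\mathbf q\|_\infty\le t+M\le4M$.
- Otherwise the sweep with $t=3M$ did not lead to a return, so the output satisfies $\mathbf y\le(\mathbf x-3M)_+\le\mathbf q$. The entries of $\mathbf q-\mathbf y$ are non-negative and sum to $\Sigma\mathbf q-c\le4M$, so each is at most $4M$. ∎

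### 3.2 Other Integer Optimizers

The argument in [4] also applies to black-box Chebyshev solvers, and ours extends to them as well. The proof of Theorem 2 used `IntOpt` only to derive $\|\mathbf y-\mathbf q\|_\infty\le4M$ from (2). The theorem therefore holds for any solver with that property.

In this subsection $d\ge2$, and $\mathbf q,\mathbf x\in\mathbb Z^d$ and $c,M\in\mathbb N_0$ satisfy (2). Let $F=\{\mathbf w\in\mathbb N_0^d:\Sigma\mathbf w=c\}$.

**Lemma 2 (Chebyshev Distance).** *Every $\mathbf y\in F$ minimizing $\|\mathbf y-\mathbf x\|_\infty$ satisfies $\|\mathbf y-\mathbf q\|_\infty\le4M$.*

*Proof.* Write $\|\mathbf y-\mathbf x\|_\infty=s+1$. As in the two cases above, it suffices to show that $s\ge3M$ implies $\mathbf y\le\mathbf q$.

Let $\mathbf p=(\mathbf x-s)_+$. The integer box $\mathbf p\le\mathbf w\le\mathbf x+s$ contains $\mathbf q$, and its points attain every integer sum between those of the two corners. By minimality, none has sum $c$. The upper corner has sum at least $\Sigma\mathbf q+2Md\ge c$, so $\Sigma\mathbf p>c$.

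It follows that $\Sigma(\mathbf q-\mathbf p)<4M$. Each $i$ with $p_i>0$ has $q_i-p_i\ge s-M\ge2M$, so there is at most one such $i$. Hence $(\mathbf p-1)_+$ has sum at least $\Sigma\mathbf p-1\ge c$. But $\mathbf y\ge(\mathbf x-s-1)_+=(\mathbf p-1)_+$ and $\Sigma\mathbf y=c$. Thus $\mathbf y=(\mathbf p-1)_+\le\mathbf q$. ∎

The conclusion of [4] anticipates a similar guarantee for the Euclidean distance. For exact integer minimization, this follows from the unit exchange argument that is standard in resource allocation [8].

**Lemma 3 (Euclidean Distance).** *Every $\mathbf y\in F$ minimizing $\|\mathbf y-\mathbf x\|_2$ satisfies $\|\mathbf y-\mathbf q\|_\infty\le4M$.*

*Proof.* If $\mathbf y\le\mathbf q$ or $\mathbf y\ge\mathbf q$, then $\|\mathbf y-\mathbf q\|_\infty\le|c-\Sigma\mathbf q|\le4M$. Otherwise take any $i,j$ with $y_i>q_i$ and $y_j<q_j$. Moving one unit from $i$ to $j$ stays in $F$, so minimality gives $(y_i-x_i)-(y_j-x_j)\le1$. Therefore $(y_i-q_i)+(q_j-y_j)\le2M+1$. Both terms are positive integers, so each is at most $2M$. ∎

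## 4 Conclusion and Future Directions

Enforcing consistency, integrality and non-negativity from the root down costs at most a factor of four over the largest noise value, whatever the depth. Since this statement is deterministic, it applies to any integer noise and any division of the budget among levels. The mechanism is unchanged, and so is its privacy guarantee. Our analysis concerns one count per node. It would be interesting to know whether a similar invariant holds for the weighted problems with overlapping queries solved in [1].

## A Fast `IntOpt`

The implementation in [4, Appendix C] makes two changes to Algorithm 2. First, it skips zero entries of $\mathbf y$, which a sweep would leave unchanged anyway. Second, after an unsuccessful sweep it increases $t$ by $\max(1,r)$, where $r=\lfloor(\Sigma\mathbf y-c)/k\rfloor$ and $k$ is the number of positive entries of $\mathbf y$.

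Only the case $r\ge2$ differs from Algorithm 2. At that moment $\mathbf y=(\mathbf x-t)_+$, so for $1\le j\le r$,

$$
\Sigma(\mathbf x-t-j)_+\;\ge\;\Sigma\mathbf y-jk\;\ge\;c,
$$

and the last inequality is strict for $j<r$. Thus one sweep with counter $t+r$ and $r$ ordinary sweeps both end at $(\mathbf x-t-r)_+$. For the same sweep order, the two implementations return the same vector, so Theorem 2 covers both.
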